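\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Training Time of Federated Learning With Heterogeneous Data and Devices Over TDMA Channel}
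\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonconvex federated learning (FL) in which devices compute in parallel but upload one at a time by time-division multiple access (TDMA). Assuming a smooth global loss, affine gradient noise and bounded data heterogeneity, Song and Hong stated the rate $\mathcal{O}(G^2/\sqrt{K})$ for $K$ rounds with $G$ TDMA groups. Under the same assumptions, we determine the optimal training time over all randomized TDMA protocols, for accuracies below the heterogeneity level. The devices may differ in computing speed, upload time and share of the data. The result is an explicit formula, tight up to universal constants in time and accuracy. It is attained by ignoring some devices, polling others in every round, and sampling the rest. The lower bound allows arbitrary messages, local steps and adaptive scheduling. On the schedule of Song and Hong, the best rate of any server rule is of order $G/K+1/\sqrt{SBK}$, where $S$ is the group size and $B$ is the batch size. A change of rule is necessary, since we show that their stated rate fails for their own update.
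\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stay on edge devices \cite{mcmahan}. When the devices share a wireless channel by time-division multiple access (TDMA), computation is parallel but communication is serial. Each additional device in a round makes the gradient estimate more accurate and the round longer.

Song and Hong \cite{song} proposed an asynchronous scheme for this setting. It splits $N$ devices into $G$ groups of size $S$, which upload in turn while the other groups compute. Their main theorem states that the average squared gradient norm over $K$ rounds is $\mathcal{O}(G^2/\sqrt{K})$. Their assumptions are weak: only the global loss is smooth, and each local gradient is within $\Gamma$ of the global one. Sharper analyses of asynchronous stochastic gradient descent (SGD) are known \cite{koloskova,mishchenko,asgrad,rescaled}, but they use smoothness of the local losses.

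Optimal wall-clock time has been studied in other communication models. With free communication, Tyurin and Richt\'arik \cite{tyurin23} found the optimal time for identical data and for arbitrarily different data. An asynchronous method for the second case was given in \cite{ringleader}. Tyurin \cite{tyurin26} showed, mainly for convex problems, that bounded heterogeneity does not improve on the second case once the target error is small enough. Communication over links that operate in parallel was treated in \cite{shadowheart,bandwidth}.

For wireless FL, batch allocation under TDMA was studied in \cite{batch}, and sampling probabilities were tuned to wall-clock time in \cite{luo}. Both works optimize the parameters of a given algorithm. Sampling inversely to the square root of a cost is classical \cite{cochran}. Mohri et al.\ \cite{mohri} developed cost-aware sampling and subset selection for convex finite sums, together with a lower bound.

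These results do not give the best training time on a TDMA channel, where data heterogeneity, gradient noise and unequal devices all compete for channel time. We determine it under the assumptions of \cite{song}. The contributions are as follows.
\begin{itemize}
\item We give an explicit formula for the minimax training time, with no logarithmic gap, for arbitrary computing and upload times and unequal data shares (Theorem~\ref{thm}). The main part is a lower bound against all randomized protocols.
\item We determine the cost of a fixed cyclic order (Proposition~\ref{prop:rr}). On the schedule of \cite{song}, we replace $\mathcal{O}(G^2/\sqrt K)$ by a tight rate whose $1/\sqrt K$ term does not depend on $G$ (Corollary~\ref{cor}).
\item We show that the update rule of \cite{song} does not have the stated rate under these assumptions (Proposition~\ref{prop:counter}). An improvement that keeps the assumptions must therefore change the rule.
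\end{itemize}

Our upper bound applies the standard analysis of nonconvex SGD \cite{ghadimi} to a suitable sampling plan. The lower bound uses the chain functions, random directions and radial map of Carmon et al.\ \cite{carmon}, and the smoothed progress indicator of Arjevani et al.\ \cite{arjevani}, in a product form that also appears in \cite{liang}. Giving components orthogonal subspaces is familiar from finite-sum lower bounds \cite{fang}. The closest construction is that of Peng, Tang and Jia \cite{peng}, who spread each hidden direction over many components behind a radial map and a threshold gate. They also report concurrent work of Jin on bounded noise. The new elements here are an assignment of the hidden directions that matches the best schedule for every device profile, and the accounting of what can cross a shared channel.

Section~\ref{sec:model} gives the model and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:conv} contains the main theorem. Section~\ref{sec:rr} treats cyclic scheduling, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

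\section{System Model}\label{sec:model}

Device $n\in\cN=\{1,\dots,N\}$ holds a finite dataset $\mathcal{D}_n$, which is a fraction $\omega_n>0$ of all the data. We write $\omega(\cA)=\sum_{n\in\cA}\omega_n$ and assume $\omega_n\le1/2$ for all $n$. For a differentiable sample loss $l$, the local and global losses are
\begin{align}
f_n(\bw)=\frac1{|\mathcal{D}_n|}\sum_{\zeta\in\mathcal{D}_n}l(\bw,\zeta),\qquad f(\bw)=\sum_{n\in\cN}\omega_nf_n(\bw).
\end{align}

Time is continuous. In an \emph{evaluation}, device $n$ selects a model $\bw$ and the index of a local sample $\zeta$. After time $\tau_n>0$, it obtains $l(\bw,\zeta)$ and $\nabla l(\bw,\zeta)$. Each device runs one evaluation at a time, and evaluations are the only access to the losses.

The channel carries one transmission at a time. An upload by device $n$ takes time $r_n>0$, and a broadcast by the server takes time $r_0\le\min_nr_n$. A message is fixed when its transmission starts and is delivered when it ends. The model of \cite{song} has $r_n=r_0=r$ and $\tau_n=1/q$, where $q$ is the processing rate.

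A \emph{protocol} may depend on the dimension, the dataset sizes, the timing parameters and the constants in the assumptions below. All parties share a random seed. The server schedules the channel using the seed and the messages it has received. Each device chooses its evaluations and messages using the seed and everything it has observed. These rules are arbitrary measurable maps, defined for all possible observations, and messages have unlimited size. At a deadline $T$, the server outputs a model $\hat\bw$, whose error is $\E\|\nabla f(\hat\bw)\|^2$.

This class includes local SGD, momentum, variance reduction, stale updates and the intentional delay of \cite{song}. In the lower bounds, we also let devices overhear all uploads and compute while they communicate. Our algorithm uses neither ability.

\section{Federated Learning Over TDMA Channel}\label{sec:alg}

We first recall Algorithm 1 of \cite{song}, with $N=GS$. The groups upload in cyclic order. In round $k$, each device of the current group $\mathcal{S}_k$ sends a gradient on a mini-batch $\mathcal{B}_{n,k}$ of size $B$, computed at the last model it received. The server sets
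\begin{align}\label{eq:song}
\bw_{k+1}=\bw_k-\frac\eta S\sum_{n\in\mathcal{S}_k}\nabla f_n\big(\bw_{\max\{k-G+1,0\}};\mathcal{B}_{n,k}\big)
\end{align}
and returns $\bw_{k+1}$ to that group.

Our Algorithm~\ref{alg} instead partitions $\cN$ into \emph{ignored} devices $\cZ$, \emph{polled} devices $\cP$ and \emph{sampled} devices $\cR$. Let $\cA=\cP\cup\cR$. Each $n\in\cA$ has a batch size $b_n$ and a participation probability $p_n$, with $p_n=1$ on $\cP$. These parameters are chosen in the next section.

\begin{algorithm}[h]
\caption{FL With Ignored, Polled and Sampled Devices}\label{alg}
\begin{algorithmic}[1]
\State Input: $\bw_0$, $\eta$, $K$, $(p_n,b_n)_{n\in\cA}$, deadline $T$
\For{$k=0,\dots,K-1$}
\State Put each $n\in\cA$ in $\mathcal{S}_k$ independently with probability $p_n$, and broadcast $\bw_k$
\State In parallel, each $n\in\mathcal{S}_k$ averages the gradients at $\bw_k$ of $b_n$ independent uniform samples into $\bg_{n,k}$
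\State The devices in $\mathcal{S}_k$ upload $\bg_{n,k}$ one after another
\State $\bw_{k+1}=\bw_k-\eta\bar\bg_k$, where $\bar\bg_k=\sum_{n\in\mathcal{S}_k}(\omega_n/p_n)\bg_{n,k}$
\EndFor
\State If all rounds end by time $T$, output one of $\bw_0,\dots,\bw_{K-1}$ uniformly at random. Otherwise, stop at $T$ and output $\bw_0$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We use the three assumptions of \cite{song}, with the initial gap made explicit.

\begin{assumption}\label{as1}
$\nabla f$ is $L$-Lipschitz, and $f(\bw_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as2}
For all $n$ and $\bw$, and $\zeta$ uniform in $\mathcal{D}_n$, we have $\E\|\nabla l(\bw,\zeta)\|^2\le\sigma^2+M\|\nabla f_n(\bw)\|^2$.
\end{assumption}
\begin{assumption}\label{as3}
For all $n$ and $\bw$, we have $\|\nabla f_n(\bw)-\nabla f(\bw)\|\le\Gamma$.
\end{assumption}

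Here $L,\Delta,\Gamma>0$, $\sigma\ge0$ and $M\ge1$. Assumption~\ref{as2} is equivalent to the bound $\sigma^2+(M-1)\|\nabla f_n(\bw)\|^2$ on the variance of a sample gradient. An \emph{instance} is a problem of any finite dimension, with data shares $\omega_n$, that satisfies these assumptions.

Theorem 1 of \cite{song} states that \eqref{eq:song} satisfies
\[
\frac1{K+1}\sum_{k=0}^K\E\|\nabla f(\bw_k)\|^2=\mathcal{O}\Big(\frac{G^2}{\sqrt K}\Big)\quad\text{for}\quad\eta\le\frac\beta{\sqrt{K+1}},\quad\beta=\frac{SB}{2LN}\Big(\sqrt{1+\tfrac{8N}{BM}}-1\Big).
\]
In its proof, the upper bound of \cite[Lemma 2]{song} is inserted into a term with a negative coefficient, and this cancels the heterogeneity error. The following example shows that the step cannot be repaired.

\begin{proposition}\label{prop:counter}
There is an instance with $N=2$, $S=B=L=M=1$, $\sigma=0$ and $\Gamma=2$ such that, for infinitely many $K$, the iterates \eqref{eq:song} with $\eta=\beta/\sqrt{K+1}$ satisfy $\|\nabla f(\bw_k)\|=1$ for all $k$.
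\end{proposition}
\begin{IEEEproof}
On the real line, let $f(w)=-w+\frac12\max\{w-1,0\}^2$ and $w_0=0$. Here $\beta=(\sqrt{17}-1)/4<1$. For $i\ge1$, the step size for $K+1=16^i$ is $\eta_i=\beta4^{-i}$.

Let $\varphi$ be the sum over $i\geq 1$ of tent functions with height $2$, center $\eta_i$ and half-width $\eta_i^2$. Their supports lie in the disjoint intervals $[3\eta_i/4,5\eta_i/4]$, so $0\le\varphi\le2$, $\varphi(\eta_i)=2$ and $\varphi(2\eta_i)=\varphi(0)=0$. The function $h(w)=\int_0^w\varphi$ is $\mathcal{O}(w^2)$ near zero. Hence $h'=\varphi$ everywhere.

Give each device one sample, with $f_1=f+h$ and $f_2=f-h$. For $\eta=\eta_i$, the first two updates give $w_1=\eta$ and $w_2=2\eta$. Since $f_1'(\eta)=1$ and $f_2'(2\eta)=-1$, the iterates alternate between $\eta$ and $2\eta$ from then on. At all these points, $f'=-1$.
\end{IEEEproof}

For a fixed $K$, one infinitely differentiable bump gives the same trajectory. Thus the discontinuity of $\varphi$ at zero is not what prevents a rate in terms of the constants of Assumptions~\ref{as1}--\ref{as3}.

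We now define the quantity that governs the training time. For $0<\eps\le\Gamma/2$, put
\begin{align}
\bar\sigma^2=\sigma^2+(M-1)\Gamma^2,\qquad\nu=\bar\sigma/\eps,\qquad\kappa=\Gamma/\eps\ge2.
\end{align}
A partition is \emph{feasible} if $\omega(\cZ)\le1/\kappa$. Its \emph{cost} is
\begin{align}\label{eq:cost}
\max_{n\in\cA}(r_n+\tau_n)+\nu^2\sum_{n\in\cA}\omega_n^2\tau_n+\nu\sum_{n\in\cA}\omega_n\sqrt{r_n\tau_n}+\sum_{n\in\cP}r_n+\kappa^2\Big(\sum_{n\in\cR}\omega_n\sqrt{r_n}\Big)^2.
\end{align}
Let $t^*(\eps)$ be the least cost of a feasible partition. The first two lemmas show that $\mathcal{O}(L\Delta/\eps^2)$ rounds of mean length $\mathcal{O}(t^*(\eps))$ suffice.

\begin{lemma}\label{lem:plan}
Given a feasible partition of cost $t$, set $b_n=\lfloor t/\tau_n\rfloor$ on $\cA$, $p_n=1$ on $\cP$, and
\begin{align}\label{eq:p}
p_n=\min\Big\{1,\ \frac{\omega_n}{\sqrt{r_n}}\max\{\nu\sqrt{\tau_n},\kappa\sqrt t\}\Big\}\quad\text{on }\cR.
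\end{align}
Then $\sum_{n\in\cA}p_nr_n\le2t$ and
\begin{align}\label{eq:var}
\sum_{n\in\cA}\omega_n^2\Big[\kappa^2\Big(\frac1{p_n}-1\Big)+\frac{\nu^2}{p_nb_n}\Big]\le3.
\end{align}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:cost}, $\kappa\sum_{\cR}\omega_n\sqrt{r_n}\le\sqrt t$. Therefore
\[
\sum_{\cA}p_nr_n\le\sum_{\cP}r_n+\nu\sum_{\cR}\omega_n\sqrt{r_n\tau_n}+\kappa\sqrt t\sum_{\cR}\omega_n\sqrt{r_n}\le2t.
\]
If $p\ge\min\{1,x\}$ with $x>0$, then $1/p\le1+1/x$. So the terms of \eqref{eq:var} with $\kappa^2$ sum to at most $\kappa\sum_{\cR}\omega_n\sqrt{r_n/t}\le1$. On $\cA$ we have $t\ge\tau_n$, and hence $b_n\ge t/(2\tau_n)$. The terms with $\nu^2$ thus sum to at most
\[
\frac2t\sum_{\cA}\big(\nu^2\omega_n^2\tau_n+\nu\omega_n\sqrt{r_n\tau_n}\big)\le2.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:descent}
Suppose that the partition is feasible, \eqref{eq:var} holds, and $\eta=1/(32L)$. On every instance, the iterates of Algorithm~\ref{alg}, run without a deadline, satisfy
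\begin{align}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bw_k)\|^2\le\frac{256L\Delta}K+9\eps^2.
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:descent}.
\end{IEEEproof}

For the lower bound, we split a descent direction into orthogonal pieces and distribute them among the samples. The following object describes the distribution.

\begin{definition}
A \emph{design} consists of disjoint nonempty sets $\cH_i\subseteq\cN$, called strata, masses $\mu_i>0$ with $\sum_i\mu_i=1$, and integers $Q_i\ge1$. Stratum $i$ has $Q_i$ \emph{pieces}, each of mass $\mu_i/Q_i$. Sample number $\zeta$ of a device in $\cH_i$ \emph{carries} piece $(i,\zeta\bmod Q_i)$. Samples of devices outside the strata carry no piece. The design is \emph{admissible} if, for all $i$,
\begin{align}\label{eq:adm}
\mu_i\le9\kappa^2\omega(\cH_i)^2,\qquad\mu_i(Q_i-1)\le\nu^2\omega(\cH_i)^2.
\end{align}
It is \emph{$t$-hidden} from a protocol if the following holds. Let $\cU$ be any set of devices that, in some run, each start and finish an upload within a common interval of length $t$. Then any selection of at most $t/\tau_n$ samples from each $n\in\cU$ carries a set of pieces of total mass at most $1/2$.
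\end{definition}

The next lemma is the converse of Lemma~\ref{lem:plan}. The one after it turns a hidden design into a hard instance.

\begin{lemma}\label{lem:design}
For $t=t^*(\eps)/500$, there is an admissible design that is $t$-hidden from every protocol.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:design}.
\end{IEEEproof}

\begin{lemma}\label{lem:hard}
There is a universal $c_0>0$ with the following property. Let $\eps\le\min\{\Gamma/2,c_0\sqrt{L\Delta}\}$. Suppose that an admissible design is $t$-hidden from a protocol with deadline $T\le c_0L\Delta t/\eps^2$. Then the protocol has error at least $c_0\eps^2$ on some instance.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hard}.
\end{IEEEproof}

\begin{theorem}\label{thm}
There are universal constants $c,C>0$ such that the following holds for all $r_n,\tau_n>0$, all data shares $\omega_n\le1/2$, and all $0<\eps\le\min\{\Gamma/2,c\sqrt{L\Delta}\}$.
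\begin{enumerate}
\item[(i)] With suitable parameters and a deadline $T\le CL\Delta\,t^*(\eps)/\eps^2$, Algorithm~\ref{alg} achieves $\E\|\nabla f(\hat\bw)\|^2\le11\eps^2$ on every instance.
\item[(ii)] Every protocol with deadline $T\le cL\Delta\,t^*(\eps)/\eps^2$ has $\E\|\nabla f(\hat\bw)\|^2\ge c\eps^2$ on some instance.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (i), take a partition of cost $t=t^*(\eps)$ and the parameters of Lemmas~\ref{lem:plan} and~\ref{lem:descent}. Let $K=\lceil256L\Delta/\eps^2\rceil$ and $T=6Kt$. In each round, the broadcast and the computation take at most $2t$ together. The total upload times of different rounds are independent. Each has mean at most $2t$ and variance at most $\sum_{\cA}p_nr_n^2\le2t^2$. By Chebyshev's inequality, the deadline is missed with probability at most $1/(2K)$. Assumption~\ref{as1} gives $\|\nabla f(\bw_0)\|^2\le2L\Delta$. By Lemma~\ref{lem:descent}, the error is at most $10\eps^2+L\Delta/K\le11\eps^2$.

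Part (ii) follows from Lemmas~\ref{lem:design} and~\ref{lem:hard} with $c=c_0/500$.
\end{IEEEproof}

Algorithm~\ref{alg} has no staleness and takes no local steps. In the worst case under Assumptions~\ref{as1}--\ref{as3}, these techniques can therefore improve only the constants in time and accuracy.

\section{Federated Learning With Cyclic Scheduling}\label{sec:rr}

We now take identical devices, with $\omega_n=1/N$, $r_n=r$ and $\tau_n=\tau$. Let $T^*(\eps)$ be the infimum of the deadlines with which some protocol has error at most $\eps^2$ on every instance. Define $T^{\mathrm{cyc}}(\eps)$ in the same way over protocols whose uploads follow the order $1,\dots,N,1,\dots,N,\dots$, as in \cite{song}.

\begin{proposition}\label{prop:rr}
If $\eps/\min\{\Gamma,\sqrt{L\Delta}\}$ is below a universal constant, then
\begin{align}
T^*(\eps)&=\Theta\Big(\frac{L\Delta}{\eps^2}\Big[\tau+\frac{\tau\bar\sigma^2}{N\eps^2}+\frac{\bar\sigma\sqrt{r\tau}}\eps+r\min\Big\{N,\frac{\Gamma^2}{\eps^2}\Big\}\Big]\Big),\label{eq:ident}\\
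T^{\mathrm{cyc}}(\eps)&=\Theta\Big(\frac{L\Delta}{\eps^2}\Big[\tau+\frac{\tau\bar\sigma^2}{N\eps^2}+rN\Big]\Big).\label{eq:cyc}
\end{align}
\end{proposition}
\begin{IEEEproof}
A feasible partition has $|\cA|\ge N/2$, so $|\cP|\ge N/4$ or $|\cR|\ge N/4$. Its cost is thus at least a constant times the bracket in \eqref{eq:ident}. One of the choices $\cP=\cN$ and $\cR=\cN$ attains this order. Multiplying $\eps$ by a constant changes the bracket by at most a constant factor, so Theorem~\ref{thm} gives \eqref{eq:ident}.

With $\cP=\cN$, Algorithm~\ref{alg} is cyclic. The proof of Theorem~\ref{thm}(i) applies to any feasible partition, and $2\nu\sqrt{r\tau}\le rN+\tau\nu^2/N$. This gives the upper bound in \eqref{eq:cyc}.

By \eqref{eq:ident}, the lower bound remains to be proved only for the term $rN$ with $N\ge4$. Let $h=\lfloor N/4\rfloor\ge N/7$. Take the strata $\{1,\dots,h\}$ and $\{2h+1,\dots,3h\}$, each with one piece of mass $1/2$. This design is admissible because $\kappa\ge2$. In a cyclic protocol, at least $h$ uploads separate any two uploads from different strata. The design is therefore $hr$-hidden, and Lemma~\ref{lem:hard} applies with $\eps$ multiplied by a constant.
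\end{IEEEproof}

This yields the direct counterpart of \cite[Theorem 1]{song}.

\begin{corollary}\label{cor}
Let $N=GS$, $G\ge2$ and $\omega_n=1/N$. Keep the schedule and the device operations of \cite[Algorithm 1]{song}, but let the server compute the returned models and its output by any randomized rule. The least worst-case error after $K$ rounds is
\begin{align}\label{eq:rounds}
\Theta\bigg(\frac{L\Delta G}K+\sqrt{\frac{L\Delta\,(\sigma^2+(M-1)\Gamma^2)}{SBK}}\bigg),
\end{align}
whenever this expression is below a universal constant times $\min\{\Gamma^2,L\Delta\}$.
\end{corollary}
\begin{IEEEproof}
It suffices to show that error $\eps^2$ takes $\Theta\big(L\Delta\eps^{-2}(G+\nu^2/(SB))\big)$ rounds for $\eps$ as in Proposition~\ref{prop:rr}.

For the upper bound, let $h=1+\lfloor\nu^2/(NB)\rfloor$. The server keeps its model fixed for $h+1$ cycles of $G$ rounds. All gradients received in the last $h$ cycles were computed at this model. The server takes one step of size $1/(32L)$ along their negative average, and repeats. Condition \eqref{eq:var} holds with $p_n=1$ and $b_n=hB$. By Lemma~\ref{lem:descent}, $\mathcal{O}(L\Delta/\eps^2)$ such steps give error $\mathcal{O}(\eps^2)$.

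For the lower bound, let one round be the unit of time. Each device has $G-1$ rounds in which to process $B$ samples. Any server rule is thus a cyclic protocol with $r=r_0=1/(S+1)$, $\tau=(G-1)/B$ and deadline $K+G-1$. Since $rN\ge G/2$ and $\tau/N\ge1/(2SB)$, the claim follows from \eqref{eq:cyc}. The additive $G-1$ is absorbed because $L\Delta/\eps^2$ is large.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Impact of Slow Computation}
Let $\omega_n=1/N$, $M=1$ and $\tau_1\le\dots\le\tau_N$. As all $r_n$ tend to zero,
\[
t^*(\eps)\to\tau_{N'}+\frac{\sigma^2}{N^2\eps^2}\sum_{n=1}^{N'}\tau_n,\qquad N'=N-\lfloor N\eps/\Gamma\rfloor.
\]
For $\eps<\Gamma/N$, this recovers the complexity found in \cite{tyurin23} for arbitrarily different data, in line with \cite{tyurin26}. For $\Gamma/N\le\eps\le\Gamma/2$, bounded heterogeneity allows the slowest fraction $\eps/\Gamma$ of the devices to be removed. By Theorem~\ref{thm}, it gives no further gain beyond constants.

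\subsection{Impact of Slow Links}
Let $\omega_n=1/N$, $\bar\sigma=0$ and $\tau_n=1$. Let $\kappa\ge4$ be an integer and $N$ a multiple of $\kappa^3$. Suppose that a fraction $2/\kappa$ of the devices has $r_n=\kappa^2$ and the others have $r_n=1$. The choice $\cR=\cN$ gives $t^*(\eps)\le11\kappa^2$. In comparison, one pass over all devices takes at least $2N\kappa$. Uniform sampling needs on the order of $\kappa^2$ devices to guarantee variance $\eps^2$. Their uploads take expected time of order $\kappa^3$, even after the slowest fraction $1/\kappa$ is discarded.

\section{Conclusion}\label{sec:concl}

Under the assumptions of \cite{song}, the optimal training time over a TDMA channel is $L\Delta\,t^*(\eps)/\eps^2$, up to universal constants in time and accuracy. A fixed cyclic order loses an unbounded factor when there are many devices, and its best rate in rounds is \eqref{eq:rounds}. The theorem covers $\eps\le\Gamma/2$, and its hard instances have large dimension and large datasets. It does not address stronger assumptions, such as $L$-smooth local losses, under which variance reduction may help. As in \cite{song}, the duration of an upload does not depend on its content.

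\appendices

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}

Condition on $\bw_k$, and evaluate all gradients there. We have
\[
\E\bar\bg_k=(1-\omega(\cZ))\nabla f-\sum_{n\in\cZ}\omega_n(\nabla f_n-\nabla f).
\]
By feasibility, $\omega(\cZ)\le1/2$ and the last sum has norm at most $\eps$. Hence
\[
\langle\nabla f,\E\bar\bg_k\rangle\ge\tfrac12\|\nabla f\|^2-\eps\|\nabla f\|\ge\tfrac14\|\nabla f\|^2-\eps^2 .
\]
Put $X=\|\nabla f\|^2+\eps^2$. Then $\|\E\bar\bg_k\|^2\le2X$ and $\|\nabla f_n\|^2\le2\Gamma^2+2\|\nabla f\|^2\le2\kappa^2X$. The variance $V_n$ of a sample gradient at device $n$ satisfies $V_n\le\sigma^2+2(M-1)\kappa^2X\le2\nu^2X$. By independence and \eqref{eq:var},
\[
\E\|\bar\bg_k\|^2=\|\E\bar\bg_k\|^2+\sum_{n\in\cA}\omega_n^2\Big[\Big(\frac1{p_n}-1\Big)\|\nabla f_n\|^2+\frac{V_n}{p_nb_n}\Big]\le8X.
\]
Smoothness and $4L\eta=1/8$ now give
\[
\E f(\bw_{k+1})\le f(\bw_k)-\eta\big(\tfrac14\|\nabla f\|^2-\eps^2\big)+4L\eta^2X=f(\bw_k)-\frac\eta8\|\nabla f\|^2+\frac{9\eta}8\eps^2.
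\]
Take full expectations, sum over $k$, and divide by $\eta K/8$.

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

Put
\[
a_n=\kappa\omega_n,\qquad a(\cH)=\kappa\omega(\cH),\qquad\alpha_n=\nu^2\omega_n^2\tau_n/t,\qquad\beta_n=r_n/t.
\]
Set $\lambda_n=\infty$ if $\max\{r_n,\tau_n\}>t$. Otherwise, set
\begin{align}\label{eq:lambda}
\lambda_n=\tfrac14\max\Big\{\alpha_n,\ \sqrt{\alpha_n\beta_n},\ \min\{\beta_n,a_n\sqrt{\beta_n}\}\Big\}>0.
\end{align}

\emph{1) Strata.} We construct disjoint strata with unnormalized masses whose total $m_{\mathrm{tot}}$ is at least $1$. For a stratum $\cH$ of mass $m$, define the share of $n\in\cH$ as $s_n=m\omega_n/\omega(\cH)$, and let $s_n=0$ outside the strata. For every stratum and each of its members $n$, we will have
\begin{align}\label{eq:strata}
m\le a(\cH)^2,\qquad s_n\le\lambda_n,\qquad m\le\max\{\lambda_n,\lambda_n^2/a_n^2\}.
\end{align}

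Let $\cZ=\{n:\lambda_n\ge a_n\}$. If $a(\cZ)>1$, take the single stratum $\cZ$ with $m=1$. Then $s_n=a_n/a(\cZ)\le\lambda_n$, and \eqref{eq:strata} holds.

Suppose instead that $a(\cZ)\le1$. We claim that $\sum_{n\notin\cZ}\lambda_n\ge5$. Otherwise, ignore $\cZ$, poll the remaining devices with $\beta_n\le a_n^2$, and sample the rest. This partition is feasible, and by \eqref{eq:lambda} its cost is at most
\[
t\Big[2+\sum_{\cA}\alpha_n+\sum_{\cA}\sqrt{\alpha_n\beta_n}+\sum_{\cP}\beta_n+\Big(\sum_{\cR}a_n\sqrt{\beta_n}\Big)^2\Big]\le t\,(2+20+20+20+400).
\]
This is less than $t^*(\eps)=500t$, a contradiction.

For $n\notin\cZ$, put $c_n=\lambda_n/a_n\in(0,1)$. If $a_n>c_n/4$, make $\{n\}$ a stratum of mass $\min\{\lambda_n,a_n^2\}$. It satisfies \eqref{eq:strata}, and $s_n\ge\lambda_n/4$.

Sort the other devices outside $\cZ$ into classes $h=1,2,\dots$ according to $2^{-h}\le c_n<2^{-h+1}$. In class $h$, every $a_n$ is below $2^{-h-1}$. Within the class, collect devices one at a time into a set $\cH$ until $a(\cH)\ge2^{-h-1}$. Make $\cH$ a stratum of mass $a(\cH)^2$, and repeat. Each member satisfies $c_n/4\le a(\cH)\le c_n$. Thus $s_n=a_na(\cH)\in[\lambda_n/4,\lambda_n]$ and $m\le c_n^2$, which gives \eqref{eq:strata}.

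The devices left over in class $h$ have $\sum a_n<2^{-h-1}$, and hence $\sum\lambda_n\le4^{-h}$. Therefore
\[
m_{\mathrm{tot}}=\sum_ns_n\ge\tfrac14\Big(5-\sum_{h\ge1}4^{-h}\Big)>1.
\]

\emph{2) Pieces.} Give a stratum $\cH$ of mass $m$ the parameters
\[
\mu=m/m_{\mathrm{tot}},\qquad Q=1+\lfloor\nu^2\omega(\cH)^2/m\rfloor.
\]
Since $\mu\le m\le a(\cH)^2$, the design is admissible.

\emph{3) Hiding.} Let $\cU$ be as in the definition of $t$-hidden. Uploads do not overlap, so $\sum_{n\in\cU}\beta_n\le1$. For $n\in\cU$, let $R_n$ be the unnormalized mass carried by at most $t/\tau_n$ of its samples. We show that
\begin{align}\label{eq:reveal}
R_n\le(s_n+\beta_n)/4.
\end{align}
If $n$ is in no stratum or $\tau_n>t$, then $R_n=0$. Otherwise $\lambda_n$ is finite, because $r_n\le t$. Let $n$ belong to the stratum $\cH$ of mass $m$. Then $R_n\le m$, and if $\alpha_n>0$ we also have
\[
R_n\le\frac t{\tau_n}\cdot\frac mQ\le\frac{t\,m^2}{\tau_n\nu^2\omega(\cH)^2}=\frac{s_n^2}{\alpha_n}.
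\]
We apply \eqref{eq:strata} according to the term that attains the maximum in \eqref{eq:lambda}.
\begin{itemize}
\item If $\lambda_n=\alpha_n/4$, then $R_n\le s_n^2/\alpha_n\le s_n/4$.
\item If $\lambda_n=\sqrt{\alpha_n\beta_n}/4$, then $R_n\le s_n^2/\alpha_n\le\beta_n/16$.
\item Otherwise, $R_n\le m\le\max\{\lambda_n,\lambda_n^2/a_n^2\}\le\beta_n/4$.
\end{itemize}
This proves \eqref{eq:reveal}. Summing gives $\sum_{n\in\cU}R_n\le(m_{\mathrm{tot}}+1)/4\le m_{\mathrm{tot}}/2$, as required.

\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}

By translation, assume that $\bw_0=0$. Split $\cN$ into sets $\cN_1$ and $\cN_2$ whose data shares lie in $[1/3,2/3]$. To do so, let $\cN_1$ be one device of share at least $1/3$ if there is one, and otherwise add devices until the share reaches $1/3$. The \emph{separating design} has strata $\cN_1$ and $\cN_2$, each with one piece of mass $1/2$. It is admissible.

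\emph{1) Hidden directions.} The instance has $J$ levels, where $J$ is even and is fixed in step 4. Odd levels use the given design, and even levels use the separating design. Every piece of every level receives its own $d$ coordinates and an independent, uniformly random unit vector in them. Write $\bw=(\bw^1,\dots,\bw^J)$, where $\bw^j$ collects the coordinates of level $j$. Choose dataset sizes in the proportions $\omega_n$ and divisible by all the numbers $Q_i$.

Fix a level $j$, with piece vectors $\be_{i,k}$, and define
\[
\bu^j=\sum_i\sum_{k=0}^{Q_i-1}\sqrt{\frac{\mu_i}{Q_i}}\,\be_{i,k},\qquad\bv^j_{n,\zeta}=\frac{\sqrt{\mu_iQ_i}}{\omega(\cH_i)}\,\be_{i,\zeta\bmod Q_i}\quad(n\in\cH_i).
\]
Outside the strata, $\bv^j_{n,\zeta}=0$. Let $\bar\bv^j_n$ be the mean over $\zeta$. For $n\in\cH_i$, orthogonality gives $\|\bar\bv^j_n\|^2=\mu_i/\omega(\cH_i)^2$ and $\|\bv^j_{n,\zeta}-\bar\bv^j_n\|^2=\mu_i(Q_i-1)/\omega(\cH_i)^2$. With \eqref{eq:adm}, we obtain
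\begin{align}\label{eq:v}
\|\bu^j\|=1,\qquad\sum_n\omega_n\bar\bv^j_n=\bu^j,\qquad\|\bar\bv^j_n-\bu^j\|\le4\kappa,\qquad\|\bv^j_{n,\zeta}-\bar\bv^j_n\|\le\nu.
\end{align}

\emph{2) Global loss.} Let $\psi(x)$ equal $0$ for $x\le3/4$, $\sin^2(4\pi(x-3/4))$ on $[3/4,7/8]$, and $1$ for $x\ge7/8$. Its derivative is nonnegative and Lipschitz, and $(\psi')^2\le64\pi^2\psi$. Put
\[
\by^j=\frac{\bw^j}{\sqrt{1+\|\bw^j\|^2}},\qquad x_j=\langle\bu^j,\by^j\rangle\in(-1,1),\qquad\psi_j=\psi(x_j),\qquad\psi_0=1,
\]
and define
\[
F(\bw)=\sum_{j=1}^J\Big[\frac{\|\bw^j\|^2}{64}-\psi_{j-1}(1+x_j)\Big].
\]
Then $F(0)-\inf F\le2J$. The Jacobian of $\bw^j\mapsto\by^j$ has norm at most $1$ and is Lipschitz with a universal constant. Each summand therefore has a gradient with a universal Lipschitz constant. Summands of the same parity involve disjoint blocks. Hence $\nabla F$ is $L_0$-Lipschitz for a universal $L_0$.

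We claim that
\begin{align}\label{eq:large}
x_J<7/8\quad\Longrightarrow\quad\|\nabla F(\bw)\|\ge2^{-10}.
\end{align}
Let $j$ be the first index with $x_j<7/8$, so that $\psi_{j-1}=1$. Put $s=\sqrt{1+\|\bw^j\|^2}$, and drop the index $j$ from $\bu$, $\by$ and $x$. Block $j$ of $\nabla F$ is
\[
\bg=\frac s{32}\by-\frac bs(\bu-x\by),
\]
where $b=1+\psi'(x_j)(1+x_{j+1})\ge1$ for $j<J$, and $b=1$ for $j=J$. Using $\|\by\|^2=1-s^{-2}$ and $1-x^2\ge s^{-2}$, we get
\begin{align*}
\langle\bg,\by-\bu\rangle&=\frac{s(1-x)}{32}-\frac1{32s}+\frac bs\Big(1-x^2-\frac x{s^2}\Big)\\
&\ge(1-x)\Big(\frac s{32}+\frac1{s^3}\Big)-\frac1{32s}\ \ge\ \frac s{256}+\frac1{8s^3}-\frac1{32s}\ \ge\ \frac s{512}.
\end{align*}
The last step is the arithmetic-geometric mean inequality $\frac s{512}+\frac1{8s^3}\ge\frac1{32s}$. Since $s\ge1$ and $\|\by-\bu\|\le2$, \eqref{eq:large} follows.

\emph{3) Sample losses.} Let $\Pi_j=\prod_{i=j}^J(1-\psi_i)$, with $\Pi_{J+1}=1$, and let $\gamma_j=\psi_{j-1}\Pi_j=\Pi_j-\Pi_{j-1}$. Thus $\gamma_j\ge0$ and $\sum_j\gamma_j\le1$. For $\xi=(\xi^1,\dots,\xi^J)$, define
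\[
H_\xi(\bw)=\sum_{j=1}^J\gamma_j\langle\xi^j,\by^j\rangle.
\]
With $\Xi=\max_j\|\xi^j\|$, we claim that
\begin{align}\label{eq:H}
\|\nabla H_\xi(\bw)\|\le52\,\Xi\quad\text{for all }\bw.
\end{align}
Differentiating the inner products contributes a vector of norm at most $\Xi\sum_j\gamma_j\le\Xi$. The variable $\psi_i$ appears only in $\gamma_{i+1}=\psi_i\Pi_{i+1}$ (if $i<J$) and in
\[
\gamma_j=\Big[\psi_{j-1}\prod_{k=j}^{i-1}(1-\psi_k)\Big](1-\psi_i)\Pi_{i+1},\qquad j\le i.
\]
The brackets are nonnegative and sum to $1$ over $j\le i$. Hence $|\partial H_\xi/\partial\psi_i|\le2\Xi\,\Pi_{i+1}$. The gradients of the $x_i$ are orthogonal and have norm at most $1$. Differentiating the $\gamma_j$ therefore contributes a vector of squared norm at most
\[
4\Xi^2\sum_{i=1}^J\psi'(x_i)^2\Pi_{i+1}^2\le256\pi^2\Xi^2\sum_{i=1}^J\psi_i\Pi_{i+1}\le256\pi^2\Xi^2.
\]
Since $1+16\pi<52$, this proves \eqref{eq:H}.

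The unscaled loss of sample $\zeta$ at device $n$ is $\ell_{n,\zeta}=F-H_{\bv_{n,\zeta}-\bu}$. For $1\le j\le J+1$, let $\ell^{[j]}_{n,\zeta}$ be the same expression with $\psi_i$ replaced by $0$ for all $i\ge j$. It has two properties.
\begin{enumerate}
\item[(a)] It equals $\ell_{n,\zeta}$ on the open set $O_j=\{\bw:x_i<3/4\text{ for all }j\le i\le J\}$.
\item[(b)] It depends only on the piece vectors of levels below $j$ and on the piece of level $j$, if any, that the sample carries.
\end{enumerate}
For (b), note that levels above $j$ contribute only their quadratic terms. Apart from its quadratic term, level $j$ contributes
\[
-\psi_{j-1}(1+x_j)-\psi_{j-1}\langle\bv^j_{n,\zeta}-\bu^j,\by^j\rangle=-\psi_{j-1}\big(1+\langle\bv^j_{n,\zeta},\by^j\rangle\big),
\]
in which $\bu^j$ has canceled.

\emph{4) Scaling.} Let $\eps_1=\eps/512$ and $J=2\lfloor L\Delta/(4L_0\eps_1^2)\rfloor$. For a small enough universal $c_0$, we have $J\ge2$ and $T\le Jt/2$. Add one scalar coordinate $z$. For a sample $\zeta$ of a device $n\in\cN_i$, $i\in\{1,2\}$, set
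\[
l((\bw,z),\zeta)=\frac{L_0\eps_1^2}L\,\ell_{n,\zeta}\Big(\frac{L\bw}{L_0\eps_1}\Big)+\frac{(-1)^i\Gamma}{6\,\omega(\cN_i)}\,z.
\]
The slopes in $z$ have weighted mean zero and magnitudes in $[\Gamma/4,\Gamma/2]$. Since $H_\xi$ is linear in $\xi$, \eqref{eq:v} shows that $f$ is the rescaled $F$. It is $L$-smooth, and its initial gap is at most $2JL_0\eps_1^2/L\le\Delta$. By \eqref{eq:v} and \eqref{eq:H},
\begin{align*}
\|\nabla f_n-\nabla f\|&\le208\kappa\eps_1+\Gamma/2\le\Gamma,\\
\|\nabla l-\nabla f_n\|^2&\le(52\nu\eps_1)^2\le\bar\sigma^2/16\le\sigma^2+(M-1)\|\nabla f_n\|^2.
\end{align*}
The last inequality uses $\|\nabla f_n\|\ge\Gamma/4$. Thus Assumptions~\ref{as1}--\ref{as3} hold for every choice of the piece vectors. The scaling and the term in $z$ do not involve these vectors, so we continue with the unscaled losses.

\emph{5) An idealized run.} We let every device overhear all uploads. It then knows everything the server knows, so broadcasts add no information. Attach to each party a set of \emph{known} pieces, initially empty. The set will always have a \emph{frontier} $j\in\{1,\dots,J+1\}$. This means that it contains all pieces of levels below $j$, pieces of total mass at most $1/2$ in level $j$, and no piece above level $j$. Run the protocol with these rules.
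\begin{itemize}
\item An evaluation started with frontier $j$ is answered using $\ell^{[j]}_{n,\zeta}$. On completion, the level-$j$ piece carried by the sample, if any, joins the set of the device.
\item When an upload ends, the set that its sender had at the start joins the sets of all parties.
\item If a set contains more than half the mass of a level, the rest of that level is added. We say that the party has \emph{passed} the level.
\end{itemize}
These rules preserve the existence of a frontier. The sets serve only for the analysis.

Fix the seed, and suppose that a party has known set $\cK$ at time $\theta$. We claim that changing the vectors of pieces outside $\cK$ changes neither its observations nor its known sets up to time $\theta$. We prove this for all parties by induction on $\theta$, in steps of $\delta=\min_n\min\{r_n,\tau_n\}$. No evaluation or upload ends before time $\delta$, and any that ends by time $\theta$ started by time $\theta-\delta$. Up to that time the history of the party, which includes that of the server, is unchanged by induction. So the same uploads and the same evaluations of this party are started. By (b), each of its evaluations completed by time $\theta$ depends only on vectors in $\cK$. For each upload completed by time $\theta$, the sender's set at the start is contained in $\cK$. The induction hypothesis for the sender shows that the message and this set are unchanged. The claim follows.

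Now consider the $k$th evaluation of a given device, or the output of the server. By the claim, the event that it occurs with known set $\cK$, and the chosen point on this event, are determined by the seed and the vectors in $\cK$. Conditioned on these, the other vectors remain independent and uniform.

Let $j$ be the frontier of $\cK$, and let $i\ge j$. The known pieces contribute at most $1/\sqrt2$ to $x_i$. The other pieces contribute a sum of independent centered terms with second moment at most $\|\by^i\|^2/d\le1/d$. Since $3/4-1/\sqrt2>1/25$, the event $x_i\ge3/4$ has conditional probability at most $625/d$.

At most $W=1+\sum_n(1+T/\tau_n)$ points are chosen by time $T$, including the output. Take $d\ge1250JW$. With probability at least $1/2$, every chosen point lies in the set $O_j$ for its frontier $j$. Call this event $\mathcal{E}$. On $\mathcal{E}$, property (a) shows that all answers are the true values and gradients. The idealized run then coincides with the actual run.

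\emph{6) Time to pass the levels.} In the idealized run, let $\theta_j$ be the first time at which some party passes level $j$, and let $\theta_j'\ge\theta_j$ be the time at which the server does. Put $\theta_0=0$. A time is infinite if the event never occurs. No evaluation with frontier $j$ starts before $\theta_{j-1}$, and no upload started before then brings a piece of level $j$.

Let $j$ be odd and $\theta_{j-1}$ finite. We claim that $\theta_j'>\theta_{j-1}+t$. Suppose otherwise, and let $\cU$ be the set of devices that start and finish an upload in $[\theta_{j-1},\theta_j']$. Let $\mathcal{I}$ be the set of level-$j$ pieces that these devices obtain from their own evaluations by time $\theta_j'$. Device $n$ completes at most $t/\tau_n$ such evaluations. Since the design is $t$-hidden, $\mathcal{I}$ has mass at most $1/2$. By induction over the events up to time $\theta_j'$, the server and the devices in $\cU$ know only level-$j$ pieces in $\mathcal{I}$, and none of them passes level $j$. This contradicts the definition of $\theta_j'$.

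Let $j$ be even. The first party to pass level $j$ needs both of its pieces, and no device carries both. So at least one of them has been delivered by an upload, and the server knows it at time $\theta_j$. The server's frontier is then at least $j$. Hence $\theta_j\ge\theta_{j-1}'$.

Together, these bounds give $\theta_J'\ge\theta_J>Jt/2\ge T$. The frontier of the server at the deadline is thus at most $J$. On $\mathcal{E}$, its output has $x_J<3/4$, and \eqref{eq:large} gives $\|\nabla f(\hat\bw)\|\ge2^{-10}\eps_1=2^{-19}\eps$. The error, averaged over the piece vectors, is at least $2^{-39}\eps^2$. Some fixed choice of the vectors therefore has at least this error. Taking $c_0\le2^{-39}$ completes the proof.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
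\bibitem{song} J. Song and J.-P. Hong, ``Asynchronous federated learning using outdated local updates over TDMA channel,'' arXiv:2411.13861, 2024.
\bibitem{koloskova} A. Koloskova, S. U. Stich, and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{mishchenko} K. Mishchenko, F. Bach, M. Even, and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{asgrad} R. Islamov, M. Safaryan, and D. Alistarh, ``AsGrad: A sharp unified analysis of asynchronous-SGD algorithms,'' arXiv:2310.20452, 2023.
\bibitem{rescaled} A. Mahran, A. Maranjyan, and P. Richt\'arik, ``Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity,'' arXiv:2605.13434, 2026.
\bibitem{tyurin23} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' arXiv:2305.12387, 2023.
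\bibitem{ringleader} A. Maranjyan and P. Richt\'arik, ``Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity,'' arXiv:2509.22860, 2025.
\bibitem{tyurin26} A. Tyurin, ``Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult,'' arXiv:2609.17483, 2026.
\bibitem{shadowheart} A. Tyurin, M. Pozzi, I. Ilin, and P. Richt\'arik, ``Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity,'' arXiv:2402.04785, 2024.
\bibitem{bandwidth} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{batch} J. Song and S.-W. Jeon, ``Optimal batch allocation for wireless federated learning,'' arXiv:2404.02395, 2024.
\bibitem{luo} B. Luo et al., ``Adaptive heterogeneous client sampling for federated learning over wireless networks,'' arXiv:2404.13804, 2024.
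\bibitem{cochran} W. G. Cochran, \emph{Sampling Techniques}, 3rd ed. Wiley, 1977.
\bibitem{mohri} C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, ``Cost-aware learning,'' arXiv:2604.28020, 2026.
\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol. 23, no. 4, pp. 2341--2368, 2013.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, pp. 165--214, 2023.
\bibitem{liang} Y. Liang and L. Luo, ``On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization,'' arXiv:2610.21692, 2026.
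\bibitem{fang} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\end{thebibliography}

\end{document}
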